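\documentclass[11pt,journal,letterpaper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{assmp}{Assumption}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{A Short Proof of the Optimality of Extended Max Search for Many Uniform Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A controller that allocates a resource among distributed users often needs only the largest of their utilities.
It can find this value through several rounds of scalar quantization, with the quantizers chosen by a dynamic program that weighs rate against delay.
For independent users with a common uniform distribution on a fixed finite alphabet, Boyle, Ren, Walsh, and Weber showed that a small family of quantizers, called extended max search, is sufficient as the number of users grows.
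In this paper, we give a short proof of their result under the same assumptions.
The proof uses no induction and no formula for the state transitions.
It rests on one observation: an unfinished interaction needs at least one more round, and can always be finished in exactly one.
We obtain that, for sufficiently many users, every optimal policy stays within the family, whatever the rate-delay weight.
We then show that, for sufficiently many users, each member of the family is the unique optimum for some weight, so that none can be discarded.
\end{abstract}

\section{Introduction}
Many allocation decisions depend on the users' utilities only through an extremum.
A basestation, for example, may need the best channel gain among its users but none of the other gains.
Collecting every utility in full is then wasteful.
The controller can instead request coarse descriptions, dismiss the users who cannot hold the maximum, and query the others again.
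This lowers the rate and raises the delay.

Boyle et al.\ \cite{BoyRenWal2016} expressed this trade-off as a dynamic program over scalar quantizers.
For an alphabet of size \(L\), they singled out the \emph{extended max search} family \(\mathcal{L}(L)\).
Its \(L-1\) members report the top few values exactly and merge all others into one bin.
Their main structural result \cite[Prop.~8]{BoyRenWal2016} concerns the \(\max\) of \(N\) i.i.d.\ uniform sources, with \(L\) fixed and \(N\to\infty\), and makes three assertions:
\begin{enumerate}
\item the cost of any quantizer outside \(\mathcal{L}(L)\), minus the cost of the member with equally many bins, has a non-negative limit;
\item \(\mathcal{L}(L)\) is asymptotically sufficient for solving the dynamic program; and
\item no smaller family has this property.
\end{enumerate}
In this paper, we derive all three from a single estimate of the cost of a quantizer.
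The estimate involves just two numbers: the entropy of the quantizer, and the probability that it fails to end the interaction.

We discuss earlier work, and what we borrow from it, in \S\ref{sec:related}.
We set out the model in \S\ref{sec:model} and prove the cost estimate in \S\ref{sec:dp} (cf.\ Lemma~\ref{lem:cost}).
In \S\ref{sec:main}, we prove the three assertions, with sufficiency meaning exact optimality for all rate-delay weights at once (cf.\ Prop.~\ref{prop:main}).
The proof is complete at that point.
In \S\ref{sec:further}, still for uniform sources, we record three by-products: \(N\ge 2L\ln L\) users are enough for sufficiency (cf.\ Prop.~\ref{prop:threshold}); in that range the bin sizes need not be assumed ordered (cf.\ Prop.~\ref{prop:compositions}); and the main result also holds for the \(\argmax\) (cf.\ Prop.~\ref{prop:argmax}).
We conclude in \S\ref{sec:conclusion}.

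\section{Related Work}
\label{sec:related}
Our setting is a variant of the chief estimation officer (CEO) problem \cite{BerZhaVis1996}, in which users encode their observations separately for a central decoder.
We first recall non-interactive results, then interactive ones, and finally the proof that we simplify.

\subsection{Non-interactive communication}
Orlitsky and Roche characterized the rate needed to compute a function with side information at the decoder \cite{OrlRoc2001}.
Misra et al.\ developed a high-resolution theory of distributed scalar quantization for computing functions, including the maximum \cite{MisGoyVar2011}.
Ren et al.\ showed that lossless computation of an extremum in one round saves little rate over recovering the sources, whereas distortion or interaction can save much more \cite{RenBoyKu2014}.

\subsection{Interactive communication}
Fundamental limits of interaction were obtained by Kaspi for source reproduction \cite{Kas1985} and by Ma and Ishwar for function computation \cite{MaIsh2011}.
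For extremum functions, a threshold scheme was given in \cite{RenBoyKu2014} and extended to quantizers with many bins in \cite{BoyRenWal2016}, whose model we use.
Torabi et al.\ later studied dynamic programs for users who overhear one another \cite{TorRenWal2016}.

\subsection{Sufficiency of extended max search}
The only earlier proof known to us is that of \cite[Prop.~8]{BoyRenWal2016}.
It is an induction that expands the cost to go using the joint law of the next number of users and the next alphabet size.
It then constructs an auxiliary second-round quantizer, tailored to the competitor, so that an unknown value of the optimal cost cancels.
The remaining terms are estimated separately.

We keep three ingredients of that proof: the comparison of quantizers with equally many bins, the entropy inequality between them (a standard majorization fact \cite{MarOlkArn2011}, reproved below), and the lower bound of one further round of delay.
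Our change is to bound every unknown cost from above by the cost of revealing all values at once.
Bounding an optimal cost by that of a fixed policy is a routine device.
Here it makes the induction, the transition law, the auxiliary quantizer, and the cancellation unnecessary.

The last inequality in the earlier proof could also be used to obtain strict optimality for large \(N\), although only a limit is drawn from it there.
Minimality is argued in \cite{BoyRenWal2016} by noting that the family has one member for each number of bins.
To our knowledge, the fact that every member occurs as a unique optimum is new.

\section{Problem Model}
\label{sec:model}
There are \(N\) users whose values are independent and uniform on \(\{1,\ldots,L\}\).
A quantizer is a tuple \(\bm{n}=(n_1,\ldots,n_K)\) of \(K\ge2\) positive integers with sum \(L\).
It divides the alphabet into consecutive bins of these sizes, with the smallest values in the first bin.
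Writing \(\log\) for \(\log_2\) and \(\phi(x)=x\log x\), the entropy of a quantized value is
\begin{equation}
\label{eq:entropy}
H(\bm{n})=\log L-\frac1L\sum_{j=1}^K\phi(n_j).
\end{equation}

In each round the CEO announces a quantizer, and every active user reports its bin.
Let \(L'\) be the size of the highest occupied bin and \(N'\) the number of users in it.
Only these users remain active.
Given the reports, their values are independent and uniform on that bin, so the state moves from \((N,L)\) to \((N',L')\).
For the \(\max\), the terminating states are those with alphabet size one.

We adopt the search space of \cite{BoyRenWal2016}, and enlarge it in \S\ref{sec:compositions}.
\begin{assmp}
\label{assmp:partitions}
Quantizers are partitions of \(L\), that is, \(n_1\ge\cdots\ge n_K\).
\end{assmp}

\section{Cost Bounds for the Dynamic Program}
\label{sec:dp}
A weight \(\lambda\in[0,1]\) charges \(\lambda\) per round and \(1-\lambda\) per bit.
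The optimal cost \(C(N,L)\) is zero at a terminating state.
At any other state it is \(\min_{\bm{n}}C_{\bm{n}}(N,L)\), where
\begin{equation}
\label{eq:dp}
C_{\bm{n}}(N,L)=(1-\lambda)NH(\bm{n})+\lambda+\mathbb{E}_{\bm{n}}\left[C(N',L')\right].
\end{equation}
A quantizer attaining the minimum is called optimal.
Let \(p(\bm{n})\) be the probability that \((N',L')\) is not terminating.

\begin{lem}
\label{lem:cost}
For every non-terminating state, weight, and quantizer, there is a \(\theta\in[0,1]\) such that
\begin{equation}
\label{eq:cost}
C_{\bm{n}}(N,L)=(1-\lambda)N\bigl[H(\bm{n})+\theta\,p(\bm{n})\log L\bigr]+\lambda\bigl[1+p(\bm{n})\bigr].
\end{equation}
\end{lem}
\begin{IEEEproof}
If \((N',L')\) is terminating, its cost is zero.
Otherwise at least one more round is needed, and the quantizer \((1,\ldots,1)\) finishes in one, so
\[
\lambda\le C(N',L')\le\lambda+(1-\lambda)N\log L.
\]
Take expectations and substitute in \eqref{eq:dp}.
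\end{IEEEproof}

\begin{rem}
The lemma holds for any search space that offers \((1,\ldots,1)\) at every state.
In particular, it holds whether later rounds use all partitions or, as in the proof in \cite{BoyRenWal2016}, only extended max search.
\end{rem}

\section{Analysis of Extended Max Search}
\label{sec:main}
Let \(\bm{q}_m=(m,1,\ldots,1)\) be the quantizer with \(L-m\) trailing ones.
The extended max search family is \(\mathcal{L}(L)=\{\bm{q}_1,\ldots,\bm{q}_{L-1}\}\).
By \eqref{eq:entropy}, \(H(\bm{q}_m)\) is strictly decreasing in \(m\).
The interaction continues after \(\bm{q}_m\) exactly when \(m\ge2\) and all users lie in the first bin, so
\begin{equation}
\label{eq:pq}
p(\bm{q}_1)=0,\qquad p(\bm{q}_m)=(m/L)^N\quad(2\le m\le L-1).
\end{equation}
For a quantizer \(\bm{n}\notin\mathcal{L}(L)\) with \(K\) bins, the member with equally many bins is \(\bm{n}_r=\bm{q}_{L-K+1}\).
Put
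\[
\Delta_{\bm{n},\bm{n}_r}=C_{\bm{n}}(N,L)-C_{\bm{n}_r}(N,L).
\]

\begin{defn}
\label{defn:sufficient}
For fixed \(L\), a family of quantizers is \emph{asymptotically sufficient} if, for all large enough \(N\), it contains an optimal quantizer at \((N,L)\) for every \(\lambda\in[0,1]\).
\end{defn}

\begin{prop}
\label{prop:main}
Consider computing the \(\max\) of \(N\) i.i.d.\ uniform sources, with \(L\ge2\) fixed.
There is an \(N_0\), depending only on \(L\), for which the following hold.
\begin{enumerate}
\item If \(\bm{n}\notin\mathcal{L}(L)\), then \(\Delta_{\bm{n},\bm{n}_r}>0\) for all \(N\ge N_0\) and all \(\lambda\in[0,1]\).
For each fixed \(\lambda\), \(\lim_{N\to\infty}\Delta_{\bm{n},\bm{n}_r}\) exists in \([0,\infty]\).
\item For \(N\ge N_0\) and every \(\lambda\), every optimal policy starting from \((N,L)\) uses an extended max search quantizer in every round.
\item For \(N\ge N_0\), each member of \(\mathcal{L}(L)\) is the unique optimal quantizer at \((N,L)\) for some \(\lambda\), which may depend on \(N\).
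\end{enumerate}
In particular, \(\mathcal{L}(L)\) is asymptotically sufficient and no proper subset of it is.
\end{prop}
\begin{IEEEproof}
\emph{1)} Let \(m=L-K+1\), so that \(\bm{n}_r=\bm{q}_m\).
Since \(\bm{n}\notin\mathcal{L}(L)\), we have \(n_1\ge n_2\ge2\).
We show that \(\bm{n}\) is worse than \(\bm{q}_m\) in both \(H\) and \(p\).

We can turn \(\bm{n}\) into \(\bm{q}_m\) by repeatedly moving one unit from a later bin, of size \(b\ge2\), to the first bin, of size \(a\ge b\).
Each move increases \(\sum_j\phi(n_j)\), because \(\phi\) is strictly convex.
Hence \(\delta=H(\bm{n})-H(\bm{q}_m)>0\).

At most \(K-2\) values lie in singleton bins of \(\bm{n}\), so at least \(m+1\) lie in larger bins.
The interaction continues if every user holds one of the latter.
Hence
\begin{equation}
\label{eq:pn}
p(\bm{n})\ge\left(\frac{m+1}{L}\right)^N>p(\bm{q}_m).
\end{equation}

Lemma~\ref{lem:cost} now gives
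\begin{equation}
\label{eq:delta}
\Delta_{\bm{n},\bm{n}_r}\ge(1-\lambda)N\bigl[\delta-(m/L)^N\log L\bigr]+\lambda\bigl[p(\bm{n})-p(\bm{q}_m)\bigr].
\end{equation}
Neither bracket depends on \(\lambda\).
The second is positive and the first tends to \(\delta>0\).
There are finitely many \(\bm{n}\), so one \(N_0\) gives strict positivity for all of them.

If \(\lambda<1\), then \eqref{eq:delta} shows that the limit is \(\infty\).
If \(\lambda=1\), then \(\Delta_{\bm{n},\bm{n}_r}=p(\bm{n})-p(\bm{q}_m)\) by \eqref{eq:cost}.
The top bin is occupied with probability tending to one, so this tends to \(0\) if \(n_K=1\) and to \(1\) otherwise.

\emph{2)} Take \(N_0\) large enough that part 1 holds for every alphabet size up to \(L\).
An optimal policy must then choose an extended max search quantizer whenever all \(N\) users are active.
Such a quantizer either ends the interaction or leaves all \(N\) users active.

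\emph{3)} Fix \(m\in\{1,\ldots,L-1\}\).
Let \(\epsilon=\bigl((m+\tfrac12)/L\bigr)^N\), and choose \(\lambda\in(0,1)\) so that \((1-\lambda)N=\lambda\epsilon\).
By \eqref{eq:cost} and \eqref{eq:pq}, as \(N\to\infty\),
\[
\frac{C_{\bm{q}_j}(N,L)-\lambda}{\lambda\epsilon}
=H(\bm{q}_j)+\frac{p(\bm{q}_j)}{\epsilon}+o(1)
\longrightarrow
\begin{cases}
H(\bm{q}_j), & j\le m,\\
\infty, & j>m.
\end{cases}
\]
The smallest limit occurs only at \(j=m\).
So for large \(N\), \(\bm{q}_m\) is strictly the best member of \(\mathcal{L}(L)\), and by part 1 it is the unique optimal quantizer.
Enlarge \(N_0\) to cover all \(m\).
\end{IEEEproof}

\begin{rem}
Asymptotic sufficiency is not formally defined in \cite{BoyRenWal2016}.
Definition~\ref{defn:sufficient} follows the numerical discussion there, where sufficiency means a zero gap to optimality for all \(\lambda\).
The proof there works with a different property: every quantizer is matched, in the limit, by a member of the family with equally many bins.
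Part 1 gives that property too, and a proper subset of \(\mathcal{L}(L)\) loses it because some number of bins is then missing.
So the result holds under both readings.

Minimality would be false if \(\lambda\) were fixed before \(N\) in Definition~\ref{defn:sufficient}.
For fixed \(\lambda<1\), \eqref{eq:cost} gives \(C_{\bm{q}_j}(N,L)/N\to(1-\lambda)H(\bm{q}_j)\), so \(\bm{q}_{L-1}\) is eventually optimal.
For \(\lambda=1\), \(\bm{q}_1\) is always optimal.
Two quantizers would then suffice for every \(L\).
\end{rem}

\section{Further Results}
\label{sec:further}
In this section, we draw three more conclusions from the same argument.
None is needed for Prop.~\ref{prop:main}.

\subsection{Number of users required}
\begin{prop}
\label{prop:threshold}
In the setting of Prop.~\ref{prop:main}, the strict inequality in part 1 and the conclusion of part 2 hold whenever \(N\ge2L\ln L\).
\end{prop}
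\begin{IEEEproof}
If \(\bm{n}\notin\mathcal{L}(L)\), then \(m\ge3\) and \(L\ge4\).
The last move from \(\bm{n}\) to \(\bm{q}_m\) changes bin sizes \((m-1,2)\) into \((m,1)\).
By convexity,
\[
L\delta\ge\phi(m)-\phi(m-1)-\phi(2)\ge\phi(3)-2\phi(2)=\log\tfrac{27}{16}>\tfrac12.
\]
On the other hand, \((m/L)^N\le e^{-N/L}\le L^{-2}\) and \(\log L\le L/2\).
So the first bracket in \eqref{eq:delta} is positive.
The threshold increases with \(L\), so it also covers the smaller alphabets of later rounds.
\end{IEEEproof}

\subsection{Compositions}
\label{sec:compositions}
Assumption~\ref{assmp:partitions} was introduced in \cite{BoyRenWal2016} to keep the computation manageable.
It costs nothing when there are enough users.
\begin{prop}
\label{prop:compositions}
Consider computing the \(\max\) of \(N\ge2L\ln L\) i.i.d.\ uniform sources, with bin sizes allowed in any order.
For every \(\lambda\), every optimal policy uses an extended max search quantizer in every round.
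\end{prop}
\begin{IEEEproof}
As before, it is enough to show that \(\Delta_{\bm{n},\bm{n}_r}>0\) for \(\bm{n}\notin\mathcal{L}(L)\).
If \(\bm{n}\) has at least two non-singleton bins, the preceding proofs apply, since neither \(H(\bm{n})\) nor the bound \eqref{eq:pn} depends on the order of the bins.

Otherwise \(\bm{n}\) has one non-singleton bin, of size \(m\), and it is not the first.
Here we argue as in \cite[Prop.~7]{BoyRenWal2016}.
We have \(H(\bm{n})=H(\bm{q}_m)\), and the cost to go of \(\bm{q}_m\) is \((m/L)^NC(N,m)\).
The quantizer \(\bm{n}\) incurs the same term from the event that all users lie in its large bin.
It incurs a further positive term from the event that one user lies there and all others lie in the first bin.
\end{IEEEproof}

\subsection{Computing the arg max}
For the \(\argmax\), a state is terminating if it has one user or one possible value.
The dynamic program is otherwise the same.
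\begin{prop}
\label{prop:argmax}
Prop.~\ref{prop:main} also holds for the \(\argmax\) of i.i.d.\ uniform sources, with a possibly larger \(N_0\).
\end{prop}
\begin{IEEEproof}
For \(N\ge2\), Lemma~\ref{lem:cost} and \eqref{eq:pq} hold with the same proofs.
To replace \eqref{eq:pn}, let \(S\) be the set of values in non-singleton bins of \(\bm{n}\), so that \(|S|\ge m+1\).
The interaction continues if the first two users hold \(\max S\) and all others hold values in \(S\).
Hence \(p(\bm{n})\ge(m+1)^{N-2}/L^N\), which exceeds \(p(\bm{q}_m)\) for large \(N\).
The limit at \(\lambda=1\) is the same, because the top bin contains at least two users with probability tending to one.
The rest of the proof is unchanged.
\end{IEEEproof}

\section{Conclusion}
\label{sec:conclusion}
In this paper, we revisited interactive computation of an extremum of i.i.d.\ uniform sources on a fixed alphabet.
We bounded the cost of a quantizer using its entropy and its probability of needing another round.
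Among partitions with a given number of bins, extended max search minimizes both, which explains its optimality when there are many users.

Some lower bound on \(N\) is needed, since the computations in \cite{BoyRenWal2016} show that the family is insufficient for the \(\max\) at \(N=2\), \(L=35\).
We have not tried to optimize the threshold \(2L\ln L\), and finding the exact one is a direction for future work.
Another is to treat non-uniform sources.
Lemma~\ref{lem:cost} carries over to them, but our comparison of quantizers with equally many bins uses uniformity.

\end{document}
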